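\documentclass[a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\cost}{\mathsf{c}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oP}{o_{\mathbb{P}}}

\title{Shared Nearest Neighbor and $k$-Nearest Neighbor graph Laplacians having different limits in high dimensions}
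\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shared Nearest Neighbor (SNN) graphs are used in the belief that they withstand high dimensions better than the $k$-nearest neighbor ($k$-NN) graphs from which they are computed. On noise-free manifold data, however, the two graph Laplacians have the same continuum limit. We prove that they separate when the data carry high-dimensional noise whose energy varies smoothly along the manifold. Such noise displaces all neighbor lists by a map $T$, which we assume to be a diffeomorphism. For $k\gg\log n$, the SNN graph Laplacian converges spectrally to an explicit elliptic operator on the manifold, whose metric comes from optimal transport. The $k$-NN graph Laplacian has a local, a nonlocal or a collapsed limit, depending on how common the least noisy samples are. In the collapsed phase its eigenvectors become constant along the orbits of $T$. As a consequence, we exhibit data on which SNN spectral clustering is consistent, while $k$-NN spectral clustering from the same neighbor lists is no better than guessing.
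\end{abstract}

\section{Introduction}

Spectral methods describe a data set by the first eigenvectors of a graph Laplacian \cite{BN}. Their usual justification is a continuum limit. If $x_1,\dots,x_n$ are drawn from a density $p$ on an $m$-dimensional manifold $\M\subset\R^d$, then these eigenvectors approach the eigenfunctions of an elliptic operator on $\M$. Which operator appears depends on how the graph is built.

We compare two graphs built from the same information. Let $NN(i)$ list the $k$ nearest neighbors of the $i$th point. The $k$-NN graph joins $i$ to the members of $NN(i)$. The Shared Nearest Neighbor (SNN) graph, which goes back to Jarvis and Patrick \cite{JP}, joins $i$ to $j$ with a weight determined by $card(NN(i)\cap NN(j))$. It is a standard choice for high-dimensional data \cite{ESK,XS}, where distances lose their contrast \cite{Beyer} and a few \emph{hubs} fill most neighbor lists \cite{RNI}. Houle et al.\ \cite{Houle} asked whether shared neighbors can defeat this curse of dimensionality, and gave experimental evidence of their greater stability.

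The known continuum limits show no such advantage. Up to a constant factor, the unnormalized $k$-NN graph Laplacian converges pointwise \cite{THJ} and spectrally \cite{CGT} to
\begin{equation}\label{clean}
-\frac{1}{2p}\,div\big(p^{1-2/m}\nabla\,\cdot\,\big),
\end{equation}
a multiple of the Laplace--Beltrami operator of a conformal metric \cite{BS}. Neuman \cite{Neuman}, whose paper is our starting point, found the same operator as the pointwise limit of the SNN graph Laplacian. That paper concludes that shared neighbors add no spectral information, and proposes spectral convergence and spectral clustering as the next problems. But when the points lie exactly on a fixed manifold, the ambient dimension plays no role. To test the belief behind SNN graphs, one needs a model in which it does.

The standard such model adds to each $x_i$ a noise vector spread over all $d$ coordinates. If all noise vectors have the same energy, squared distances are shifted by nearly a constant \cite{EK}. Unequal energies are much more harmful; see the experiments in \cite{LKL}. They can be compensated by doubly stochastic scaling \cite{LCK,CL} or by optimal assignments \cite{LKL}, both of which use the numerical values of the distances. Spectral stability without a correction is known for noise smaller than the bandwidth \cite{AA}. To our knowledge, the limits of the $k$-NN and SNN graph Laplacians under large, unequal noise have not been identified.

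We identify both. Up to a common constant, let the noise energy of the $i$th sample be $a(x_i)+s_i$. Here $a$ is a smooth \emph{profile}, and $s_i\geq0$ is a random excess with $\mathbb{P}(s_i\leq t)\asymp t^\beta$ for small $t$. The case $\beta=0$ includes $s_i\equiv0$. The neighbors of the $i$th sample then lie near $T(x_i)$ instead of $x_i$, where
\begin{equation}\label{def:T}
T(x):=\operatorname*{argmin}_{z\in\M}\big\{|x-z|^2+a(z)\big\}.
\end{equation}
So $k$-NN edges are long. On the other hand, two samples share a neighbor only if $T(x_i)\approx T(x_j)$, so SNN edges are short when $T$ is a diffeomorphism. Under this hypothesis we prove the following.

\begin{enumerate}
\item For every $\beta$, the SNN graph Laplacian converges spectrally to an elliptic operator on $\M$, with a rate for the eigenvalues (Theorem \ref{thm:snn}). The noise-free case settles the spectral convergence problem of \cite{Neuman} for $\log n\ll k\ll n$.
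\item The $k$-NN graph Laplacian has a phase transition at $\beta=1$ (Theorem \ref{thm:knn}). For $\beta<1$, its limit lives only on functions with $f\circ T=f$. On a sphere $S^m$, $m\geq3$, the limit can be an operator on $S^{m-1}\times S^1$.
\item Let $s_i\equiv0$ and let the profile have amplitude $\theta_n$. The SNN graph recovers the noise-free operator \eqref{clean} whenever $\theta_n\to0$. The $k$-NN graph does so if $\theta_n\ll(k/n)^{1/m}$, and fails if $\theta_n\gg(k/n)^{1/m}$ (Theorem \ref{thm:weak}). Between these two tolerances, the errors of the two spectral clusterings can tend to $0$ and to $1/2$ (Corollary \ref{cor:cluster}).
\end{enumerate}

\noindent{\it Outline.} Section \ref{sec:setup} defines the model, the graphs and the limiting geometry. Section \ref{sec:main} states the results, discusses their consequences and collects the tools. The theorems are proved in Section \ref{sec:proof}. Auxiliary lemmas and the corollaries are proved in the Appendix, Section \ref{appx}.

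\section{Set-up}\label{sec:setup}

\subsection{Preliminary}

{\it Manifold set-up.} We fix a smooth, compact, connected submanifold $\M$ of a Euclidean space, without boundary and of dimension $m\geq2$. It is placed in $\R^d$, $d=d_n$, by a linear isometry. Its induced metric is $g_0$, and $\mu=p\,dVol_{g_0}$ is a probability measure with a smooth, positive density.

\medskip\noindent{\it Noise set-up.} Let $(x_i,s_i)\in\M\times[0,\infty)$, $1\leq i\leq n$, be i.i.d., with $x_i\sim\mu$ and
\begin{equation}\label{marks}
\mathbb{P}(s_i\leq t\mid x_i=x)=\kappa(x)\,t^\beta\qquad(0\leq t\leq t_0).
\end{equation}
Here $\beta\geq0$ and $t_0>0$ are fixed, $\kappa$ is smooth and positive, and $0^0:=1$. The choice $\beta=0$, $\kappa=1$ means $s_i=0$. We observe only
\begin{equation}\label{model}
y_i=x_i+\Sigma_i^{1/2}\zeta_i,\qquad \operatorname{tr}\Sigma_i=a_0+a(x_i)+s_i,\qquad \|\Sigma_i\|_{op}\leq\Theta/d.
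\end{equation}
The positive semidefinite matrix $\Sigma_i$ is a function of $(x_i,s_i)$, and $a\in C^\infty(\M)$. Given all the pairs $(x_i,s_i)$, the $nd$ coordinates of $\zeta_1,\dots,\zeta_n$ are independent, with mean $0$, variance $1$ and sub-Gaussian norm at most a fixed constant. The numbers $a_0$ and $\Theta\geq0$ may depend on $n$ and may diverge.

For example, suppose each coordinate of $x_i$ has size $O(d^{-1/2})$, and is independently erased with probability $1-q$ and divided by $q$ otherwise. This is \eqref{model} with $s_i=0$ and $a(x)=(q^{-1}-1)|x|^2$.

\medskip\noindent{\it Analytic set-up.} For $u\in\R^n$, let $\|u\|_n^2:=\frac1n\sum_iu_i^2$. For a function $f$ on $\M$, let $f|_X:=(f(x_i))_{i\leq n}$, and let $\|f\|_\mu$ be its $L^2(\mu)$ norm. A \emph{form} is a nonnegative quadratic form $\Q$ on a closed subspace of $H^1(\M)$ such that $\Q(f)+\|f\|_\mu^2\asymp\|f\|^2_{H^1}$. Its eigenvalues $\lambda_1(\Q)\leq\lambda_2(\Q)\leq\cdots$ are the min-max values of $\Q(f)/\|f\|_\mu^2$. We set $\lambda_j(\Q)=\infty$ if $j$ exceeds the dimension of the domain.

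\begin{definition}
Graph Laplacians $\Lap_n$ \emph{converge spectrally} to $\Q$ if the following hold for every $j$. First, $\lambda_j(\Lap_n)\to\lambda_j(\Q)$ in probability. Second, if $\lambda_j(\Q)<\infty$ and $u$ is an eigenvector for $\lambda_j(\Lap_n)$ with $\|u\|_n=1$, then $\inf_f\|u-f|_X\|_n\to0$ in probability, where $f$ runs over the eigenspace of $\lambda_j(\Q)$.
\end{definition}

\noindent{\it Notation agreement.} Constants $C,c>0$ may depend on the fixed objects of the model, but never on $n,k,d,a_0,\Theta$. We always take $n$ large. \emph{With high probability} (w.h.p.) means with probability at least $1-Cn^{-2}$. The samples for all $n$ are realized on one probability space, in any way. By the Borel--Cantelli lemma, an event of high probability then almost surely holds for all large $n$.

\subsection{The two graph Laplacians}

Let $NN(i)$ be the set of the $k$ indices $l\neq i$ with the smallest $|y_i-y_l|$, with ties broken arbitrarily. Put $A_{il}:=1\{l\in NN(i)\}$ and $N_{ij}:=card(NN(i)\cap NN(j))$. The connectivity scale turns out to be
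\begin{equation}\label{def:h}
h:=\Big(\frac{k}{\alpha_\beta n}\Big)^{1/(m+2\beta)},\qquad \alpha_\beta:=\int_{\{v\in\R^m:|v|\leq1\}}(1-|v|^2)^\beta\,dv.
\end{equation}
Fix a Lipschitz, nondecreasing $\phi:[0,1]\to[0,1]$ with $\phi(0)=0<\phi(1)$. The cosine measure is $\phi(t)=t$, and the Jaccard measure is $\phi(t)=t/(2-t)$. The unnormalized graph Laplacians are
\[
(\Lap^{snn}u)_i:=\frac{1}{nh^{m+2}}\sum_j\phi\Big(\frac{N_{ij}}{k}\Big)(u_i-u_j),\qquad
(\Lap^{knn}u)_i:=\frac{1}{kh^2}\sum_l(A_{il}+A_{li})(u_i-u_l).
\]
The prefactors do not affect the eigenvectors. The corresponding energies $\langle\Lap u,u\rangle_n$ are
\[
E^{snn}(u)=\frac{1}{2n^2h^{m+2}}\sum_{i,j}\phi\Big(\frac{N_{ij}}k\Big)(u_i-u_j)^2,\qquad
E^{knn}(u)=\frac1{nkh^2}\sum_i\sum_{l\in NN(i)}(u_i-u_l)^2.
\]

\subsection{The geometry induced by the noise}

Let $\cost(x,z):=|x-z|^2+a(z)$.

\begin{definition}
The profile $a$ is \emph{admissible} if, for every $x\in\M$, the function $\cost(x,\cdot)$ has a unique minimizer $T(x)$ on $\M$, its Hessian there is positive definite, and $T:\M\to\M$ is a diffeomorphism.
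\end{definition}

\begin{lemma}\label{lem:adm}
\begin{enumerate}
\item[(i)] Every smooth $a$ with sufficiently small $C^2$ norm is admissible. If $a=\theta b$ with $b$ smooth and fixed, then $T$ is smooth in $(\theta,x)$ for small $\theta$, and $\partial_\theta T|_{\theta=0}=-\frac12\nabla_{g_0}b$.
\item[(ii)] On the unit sphere $S^m$ with a pole $e$, the profile $a(z)=-2\theta\langle z,e\rangle$ is admissible for all $0\leq\theta<1$, and $T(x)=(x+\theta e)/|x+\theta e|$.
\end{enumerate}
\end{lemma}

Let $a$ be admissible. The smooth function $D(x,w):=\cost(x,Tw)-\cost(x,Tx)$ is nonnegative and vanishes only at $w=x$. Its Hessian in $w$ at that point is $2G_x$, where $G$ is a Riemannian metric. Differentiating the identity $\partial_z\cost(x,Tx)=0$ gives
\[
G_x(v,v)=\langle v,dT_xv\rangle_{\R^d}.
\]
These objects are known in optimal transport. The map $T$ is optimal for the cost $|x-z|^2$, $G$ is the Kim--McCann metric \cite{KM} on its graph, up to a constant, and $D$ is the associated divergence \cite{WY}.

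Define the measure $\nu(O):=\int_{T(O)}\kappa\,d\mu$, and set
\begin{equation}\label{def:g}
\ell:=\Big(\frac{d\nu}{dVol_G}\Big)^{-1/(m+2\beta)},\qquad \mathsf g:=\ell^{-2}G,\qquad \V:=Vol_{\mathsf g},\qquad \rho:=\frac{d\mu}{d\V}.
\end{equation}
From now on, the distance $\dd$, the balls $\B(x,r)$, the map $\exp$ and the gradient $\nabla$ refer to $\mathsf g$, and $\|\cdot\|$ is the norm of $L^2(\V)$. By Taylor's formula and compactness,
\begin{equation}\label{Dexp}
D(x,w)\asymp\dd(x,w)^2,\qquad D(x,w)=\ell(x)^2\dd(x,w)^2+O(\dd(x,w)^3).
\end{equation}

Finally, let $\gamma$ be the measure on $[0,2]$ with $\gamma([0,t])=t^\beta$, so that $\gamma=\delta_0$ if $\beta=0$. Let $B_t:=\{v\in\R^m:|v|^2+t\leq1\}$. For a bounded measurable $\omega\geq0$, define the \emph{overlap kernel}
\[
K_\omega(r):=\frac1{\alpha_\beta}\int\omega(t)\,\big|B_t\cap(B_t+re_1)\big|\,\gamma(dt),\qquad K:=K_1.
\]
It is Lipschitz and nonincreasing, and it vanishes for $r\geq2$. Also, $K(0)=1$. For a kernel $J$, we write $\sigma_J:=\int_{\R^m}J(|v|)v_1^2\,dv$.

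\section{Main results}\label{sec:main}

\begin{assumption}\label{assumption}
The profile $a$ is admissible and, as $n\to\infty$,
\[
\eps:=h+\Big(\frac{\log n}{k}\Big)^{1/(m+2)}+\frac{\delta}{h^2}\to0,\qquad\text{where }\ \delta:=\sqrt{\frac{\Theta(1+\Theta)\log n}{d}}.
\]
\end{assumption}

This is assumed throughout. For a fixed $\Theta>0$, the second condition says that $\log n\ll k\ll n$ and $d\gg h^{-4}\log n$. For $\Theta=0$, there is no condition on $d$. Define two forms on $H^1(\M)$ by
\[
\E^{snn}_a(f):=\frac{\sigma_{\phi\circ K}}2\int_\M|\nabla f|^2\rho^2\,d\V,\qquad
\E^{knn}_a(f):=\frac1{m+2+2\beta}\int_\M|\nabla f|^2\rho\,d\V.
\]
The operator of the first form is $-\frac{\sigma_{\phi\circ K}}{2\rho}div_{\mathsf g}(\rho^2\nabla\,\cdot\,)$, which is elliptic with smooth coefficients.

\begin{theorem}\label{thm:snn}
For every $\beta\geq0$, $\Lap^{snn}$ converges spectrally to $\E_a^{snn}$. Moreover, w.h.p.,
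\begin{equation}\label{snnweights}
\big|N_{ij}/k-K(\dd(x_i,x_j)/h)\big|\leq C\eps\,1\{\dd(x_i,x_j)\leq3h\}\qquad\text{for all }i,j,
\end{equation}
and, writing $\lambda_j:=\lambda_j(\E^{snn}_a)$,
\begin{equation}\label{snnrate}
|\lambda_j(\Lap^{snn})-\lambda_j|\leq C\big(\eps+h\sqrt{\lambda_j}\big)\lambda_j\qquad\text{for all $j$ with }h\sqrt{\lambda_j}\leq c.
\end{equation}
\end{theorem}

Let $H^1_T:=\{f\in H^1(\M):f\circ T=f\text{ a.e.}\}$.

\begin{theorem}\label{thm:knn}
$\Lap^{knn}$ converges spectrally to
\begin{enumerate}
\item[(i)] the form $\E_a^{knn}$ on $H^1(\M)$, if $\beta>1$;
\item[(ii)] the form $\E_a^{knn}(f)+\|f-f\circ T\|^2$ on $H^1(\M)$, if $\beta=1$;
\item[(iii)] the restriction of $\E_a^{knn}$ to $H^1_T$, if $0\leq\beta<1$.
\end{enumerate}
Suppose that $\beta<1$ and $a$ is not constant. Let $\mathsf U_j$ be the span of the first $j$ eigenvectors of $\Lap^{knn}$. Then there is $c>0$ such that, for every fixed $j$ and $f\in L^2(\mu)$,
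\begin{equation}\label{blind}
\min_{u\in\mathsf U_j}\|f|_X-u\|_n\geq c\,\|f-f\circ T\|-\oP(1).
\end{equation}
\end{theorem}

The last theorem measures how much variation of the noise each graph can ignore.

\begin{theorem}\label{thm:weak}
Let $0\leq\beta<1$ and $a=\theta_nb$, where $b$ is a fixed, smooth, nonconstant function and $0<\theta_n\to0$. Let $H^1_b:=\{f\in H^1(\M):df(\nabla_{g_0}b)=0\text{ a.e.}\}$.
\begin{enumerate}
\item[(i)] $\Lap^{snn}$ converges spectrally to $\E_0^{snn}$.
\item[(ii)] If $\theta_n\ll h^{1-\beta}$, then $\Lap^{knn}$ converges spectrally to $\E_0^{knn}$.
\item[(iii)] If $\theta_n\gg h^{1-\beta}$, then it does not. Almost surely, $\liminf_n\lambda_j(\Lap^{knn})\geq\lambda_j(\E_0^{knn}|_{H^1_b})$ for every $j$, and the right side exceeds $\lambda_j(\E_0^{knn})$ for some $j$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $a=0$, $\beta=0$ and $\kappa=1$, then $T$ is the identity, $\mathsf g=p^{2/m}g_0$ and $\rho=1$. Both limits are then multiples of \eqref{clean}, as in \cite{Neuman}. For $\phi(t)=t$, the Laplacian of \cite{Neuman} is $2^{-m-2}\Lap^{snn}$, and Theorem \ref{thm:snn} gives the multiple $2^{-m-1}\alpha_0/(m+2)$ instead of the $1/(m+2)$ stated there. The expansion in \cite{Neuman} treats the overlap weight as constant at scale $h$, whereas $K$ falls from $1$ to $0$. We use no result of that paper.
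\end{remark}

\subsection{Ramifications of the theorems}

The model shows the familiar symptoms of high dimension. If $a_0\to\infty$ and the $s_i$ are bounded, the ratio of the largest to the smallest pairwise distance tends to $1$. Away from the critical points of $a$, the observed neighbors are at a macroscopic distance from the true ones. If $\beta>0$, only a fraction $O(h^{2\beta})$ of the samples appear in any list. (See Lemmas \ref{lem:noise} and \ref{lem:lists}.) Nevertheless, \eqref{snnweights} says that the shared neighbor count is, up to a vanishing error, a nonincreasing function of a Riemannian distance between the clean points. In this sense the question of \cite{Houle} has a positive answer. The price is a smooth change of the metric and the weight.

\subsubsection{Spectral information}

By Theorem \ref{thm:snn}, any $f\in L^2(\mu)$ is approximated to any accuracy by a fixed number of SNN eigenvectors. By \eqref{blind}, this fails for $k$-NN eigenvectors when $\beta<1$, unless $f\circ T=f$. No rescaling of $\Lap^{knn}$ can help, since \eqref{blind} concerns only eigenvectors. Its proof also applies to the weights $\max(A_{il},A_{li})$, whose energy is within a factor $2$ of $E^{knn}$. The next result shows how little survives the collapse.

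\begin{corollary}\label{cor:collapse}
Let $0\leq\beta<1$.
\begin{enumerate}
\item[(i)] If $a$ has finitely many critical points, then $\|f-f\circ T\|>0$ in \eqref{blind} for every nonconstant continuous $f$.
\item[(ii)] If $m=2$ and $a$ is a Morse function, then $H^1_T$ consists of the constants. Hence $\lambda_2(\Lap^{knn})\to\infty$ in probability.
\item[(iii)] In Lemma \ref{lem:adm}(ii), let $m\geq3$ and $0<\theta<1$. The orbit space $(S^m\setminus\{\pm e\})/T$ is $S^{m-1}\times S^1$, and $H^1_T$ is identified with $H^1(S^{m-1}\times S^1)$. Under this identification, $\E_a^{knn}$ and $\|\cdot\|_\mu$ are comparable to the standard Dirichlet integral and $L^2$ norm.
\end{enumerate}
\end{corollary}

In case (iii), the same neighbor lists thus yield elliptic operators on two manifolds that are not homeomorphic.

\subsubsection{Spectral clustering}

Let $\M=S^m$ with $m\geq3$. Let $p$ be an even function of $\langle x,e\rangle$, with $p\leq p_*$ everywhere and $p\leq\eta$ on the band $|\langle x,e\rangle|\leq1/2$. For small $\eta$, the two hemispheres are two clusters of equal mass.

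\begin{corollary}\label{cor:cluster}
Let $\eta$ be small enough in terms of $m$ and $p_*$. Let $s_i=0$ and $a=-2\theta_n\langle\cdot,e\rangle$, where $(k/n)^{1/m}\ll\theta_n\ll1$. Split the samples by the sign of a second eigenvector, and label the two parts in the better of the two ways. Then the fraction of samples assigned to the wrong hemisphere tends in probability to $0$ for $\Lap^{snn}$, and to $1/2$ for $\Lap^{knn}$.
\end{corollary}

\subsection{Outline of the proofs}

Each sample plays two roles. As the owner of a list, we locate it at $x_i$. As a member of other lists, we locate it at $T^{-1}x_i$. In these coordinates, each list is a paraboloid over a $\mathsf g$-ball of radius $h$. The SNN graph compares owners only with owners, and so becomes a kernel graph on $(\M,\mathsf g)$. A related cancellation, for a smoothed transfer operator composed with its adjoint, underlies Froyland's dynamic Laplacian \cite{Fr}.

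The $k$-NN energy instead forces one value $u_i$ to serve in both roles. We split it into a shared neighbor energy and a penalty for this conflict. A fraction of order $h^{2\beta}$ of the samples pay the penalty, so its size is $h^{2\beta-2}\|f-f\circ T\|^2$. This explains the transition at $\beta=1$.

\subsubsection{Local Riemannian geometry}

In normal coordinates on a ball of radius $O(h)$, distances and the volume element are Euclidean up to a factor $1+O(h^2)$. Let $J\geq0$ be Lipschitz and nonincreasing, with $J(0)>0=J(2)$, and let $\chi$ be smooth and positive on $\M$. For $F\in L^2$, $f\in H^1$ and a fixed $L$, define
\begin{align*}
\N(F)&:=h^{-m-2}\iint J(\dd(x,y)/h)\,(F(x)-F(y))^2\,\chi(x)\rho(x)^2\,d\V(y)\,d\V(x),\\
\N_L(F)&:=h^{-m-2}\iint_{\dd(x,y)\leq Lh}(F(x)-F(y))^2\,d\V(y)\,d\V(x),\\
\E_J(f)&:=\sigma_J\int|\nabla f|^2\chi\rho^2\,d\V.
\end{align*}
The following estimates are essentially those of \cite{BIK,GGHS}. We reproduce the argument in Section \ref{sec:nonlocal}.

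\begin{lemma}\label{lem:nonlocal}
\begin{enumerate}
\item[(i)] $\N(f)\leq(1+Ch)\E_J(f)$ and $\N_L(f)\leq C_L\|\nabla f\|^2$ for $f\in H^1$.
\item[(ii)] There is a linear map $\Lambda:L^2\to H^1$ with $\|\Lambda F-F\|^2\leq Ch^2\N(F)$ and $\E_J(\Lambda F)\leq(1+Ch)\N(F)$.
\item[(iii)] $\N_L(F)\leq C_L\N(F)$ for $F\in L^2$.
\end{enumerate}
\end{lemma}

\subsubsection{Measure concentration}

We use Bernstein's inequality in the following form. If $S$ is a sum of independent $[0,1]$-valued variables, $\mathbb{E}S\leq Ck'$ and $k'\geq\log n$, then
\begin{equation}\label{bernstein}
\mathbb{P}\big(|S-\mathbb{E}S|>C'\sqrt{k'\log n}\big)\leq n^{-10}.
\end{equation}
The noise vectors enter the proofs only through the next lemma, a standard estimate proved in Section \ref{sec:noise}.

\begin{lemma}\label{lem:noise}
W.h.p., $|y_i-y_l|^2=|x_i-x_l|^2+\operatorname{tr}\Sigma_i+\operatorname{tr}\Sigma_l+O(\delta)$ for all $i\neq l$.
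\end{lemma}

\section{Main proof}\label{sec:proof}

When $a=\theta b$, the map $T$ and the objects in \eqref{def:g} depend smoothly on $\theta$. All estimates below are therefore uniform for small $\theta$, and they also apply in the setting of Theorem \ref{thm:weak}. Put
\[
w_l:=T^{-1}x_l,\qquad t_l:=\frac{s_l}{h^2\ell(w_l)^2},\qquad \Phi_{il}:=\frac{\dd(x_i,w_l)^2}{h^2}+t_l.
\]
By \eqref{def:g}, $\ell^{2\beta}d\nu=d\V$. Hence \eqref{marks} and \eqref{def:h} show that the law of $(w_l,t_l)$, restricted to $\M\times[0,2]$, is exactly
\begin{equation}\label{law}
h^{2\beta}\,\V\otimes\gamma=\frac{k}{n\alpha_\beta h^m}\,\V\otimes\gamma.
\end{equation}

\begin{lemma}\label{lem:lists}
There is a constant $C_0$ such that, w.h.p., for all $i\neq l$,
\[
\Phi_{il}\leq1-C_0\eps\ \Longrightarrow\ l\in NN(i)\ \Longrightarrow\ \Phi_{il}\leq1+C_0\eps.
\]
\end{lemma}

\begin{proof}
Let $\pi_i:=a_0+\operatorname{tr}\Sigma_i+\cost(x_i,Tx_i)$. The list $NN(i)$ consists of the indices of the $k$ smallest values of
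\[
\tilde\Phi_{il}:=\frac{|y_i-y_l|^2-\pi_i}{h^2\ell(x_i)^2}=\frac{D(x_i,w_l)+s_l}{h^2\ell(x_i)^2}+O(\delta/h^2),
\]
where we used Lemma \ref{lem:noise}. If $\min(\Phi_{il},\tilde\Phi_{il})\leq2$, then \eqref{Dexp} gives $\dd(x_i,w_l)\leq Ch$ and $s_l\leq Ch^2$. In that case, \eqref{Dexp} and the smoothness of $\ell$ give $|\Phi_{il}-\tilde\Phi_{il}|\leq C\eps$.

Fix $r\in[1/2,2]$ and condition on $x_i$. The set $\{(v,t):|v|^2+t\leq r\}$ has $dv\,\gamma(dt)$-measure $\alpha_\beta r^{m/2+\beta}$. By \eqref{law} and \eqref{bernstein}, w.h.p.\ the number of $l\neq i$ with $\Phi_{il}\leq r$ is $k(r^{m/2+\beta}+O(\eps))$ for every $i$. Taking $r=1\pm C\eps$ with $C$ large shows that the $k$th smallest $\Phi_{il}$ is $1+O(\eps)$. The same then holds for the $k$th smallest $\tilde\Phi_{il}$, and the lemma follows.
\end{proof}

In particular, $\dd(x_i,w_l)<3h/2$ for $l\in NN(i)$. So $NN(i)$ and $NN(j)$ are disjoint if $\dd(x_i,x_j)>3h$.

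\begin{lemma}\label{lem:overlap}
Let $\Psi:\M\times\M\times[0,2]\to[0,C]$ be deterministic and measurable; it may depend on $n$. W.h.p., the following holds for all $i,j$, possibly equal, with $\dd(x_i,x_j)\leq3h$. Write $x_j=\exp_{x_i}(hv_{ij})$ with $|v_{ij}|\leq3$, and let $O_r:=\{(v,t):\max(|v|,|v-v_{ij}|)^2+t\leq r\}$. Then
\[
\frac1k\sum_{l\in NN(i)\cap NN(j)}\Psi(x_i,w_l,t_l)=\frac1{\alpha_\beta}\iint_{O_1}\Psi(x_i,\exp_{x_i}(hv),t)\,dv\,\gamma(dt)+O(\eps).
\]
For $\Psi=\omega(t)$, the right side is $K_\omega(\dd(x_i,x_j)/h)+O(\eps)$.
\end{lemma}

\begin{proof}
Use the coordinates $w=\exp_{x_i}(hv)$ on $\B(x_i,5h)$. By Lemma \ref{lem:lists}, the sum lies between the two sums over those $l\notin\{i,j\}$ whose coordinates belong to $O_{1-C\eps}$ and to $O_{1+C\eps}$. Given $x_i,x_j$, these are sums of independent bounded variables with mean $O(k)$. By \eqref{law} and \eqref{bernstein}, they equal $k/\alpha_\beta$ times the integrals over $O_{1\mp C\eps}$, up to $O(k\eps)$. Finally, $O_{1+C\eps}\setminus O_{1-C\eps}$ is covered by two translates of the shell $\{1-C\eps<|v|^2+t\leq1+C\eps\}$, whose measure is $O(\eps)$. A union bound over $i,j$ finishes the proof.
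\end{proof}

Fix $\tau\in(0,1)$. We call the members of $H:=\{l:t_l\leq\tau\}$ \emph{hubs}. Let $R_l:=\{i:l\in NN(i)\}$ and $r_l:=card(R_l)$. Constants in statements about $H$ may depend on $\tau$.

\begin{lemma}\label{lem:cells}
W.h.p., the following hold.
\begin{enumerate}
\item[(i)] There is a partition $\{U_i\}_{i\leq n}$ of $\M$, not depending on $\tau$, with $U_i\subset\B(x_i,3\eps h)$ and $\mu(U_i)=(1+O(\eps))/n$.
\item[(ii)] There is a partition $\{Y_l\}_{l\in H}$ of $\M$ with $Y_l\subset\B(w_l,3\eps h)$ and
\[
\V(Y_l)=\frac{1+O(\eps)}{nh^{2\beta}\tau^\beta}\asymp\frac{h^m}k.
\]
In particular, a ball of radius $3h$ contains at most $Ck$ points $w_l$ with $l\in H$.
\item[(iii)] $r_l=(1+O(\eps))\,nh^m\rho(w_l)\,|B_{t_l}|$ for all $l\in H$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the cell construction of \cite{CGT}. Take the Voronoi cells of a maximal $\eps h$-separated set. There are at most $Cn$ cells, each of diameter at most $2\eps h$ and volume at least $c(\eps h)^m$. In a given cell, the expected number of points $x_i$ is at least $ck\eps^m\geq c\eps^{-2}\log n$. By \eqref{law}, so is the expected number of points $w_l$ with $l\in H$. By \eqref{bernstein}, all these counts are within a factor $1+O(\eps)$ of their means. Dividing each cell into pieces of equal measure, one for each of its points, gives (i) and (ii).

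For (iii), Lemma \ref{lem:lists} places $r_l$ between the numbers of $x_i$, $i\neq l$, in the two balls about $w_l$ of radii $h(1-t_l\mp C_0\eps)^{1/2}$. Condition on $(w_l,t_l)$ and apply \eqref{bernstein} with $k'=nh^m\geq ck$.
\end{proof}

For $u\in\R^n$, let $\hat u:=\sum_iu_i1_{U_i}$, so that $\|\hat u\|_\mu=(1+O(\eps))\|u\|_n$. For every $f\in L^2(\mu)$,
\begin{equation}\label{sampling}
\|\widehat{f|_X}-f\|=\oP(1).
\end{equation}
This is clear for continuous $f$, and it extends by density because $\mathbb{E}\|f|_X\|_n^2=\|f\|_\mu^2$. In the other direction, let $(Pf)_i$ be the $\mu$-average of $f$ over $U_i$.

\begin{proposition}\label{prop:kernel}
Let $J,\chi,\Lambda$ be as in Lemma \ref{lem:nonlocal}, and suppose Lemma \ref{lem:cells}(i) holds. Let $W_{ij}\geq0$ satisfy
\[
\big|W_{ij}-\chi(x_i)J(\dd(x_i,x_j)/h)\big|\leq C\eps\,1\{\dd(x_i,x_j)\leq3h\}\qquad(i\neq j),
\]
and put $E_W(u):=n^{-2}h^{-m-2}\sum_{i,j}W_{ij}(u_i-u_j)^2$. Then, for all $u\in\R^n$ and $f\in H^1$,
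\begin{gather}
\E_J(\Lambda\hat u)\leq(1+C\eps)E_W(u),\qquad\|\Lambda\hat u-\hat u\|^2\leq Ch^2E_W(u),\qquad\N_L(\hat u)\leq C_LE_W(u),\label{up}\\
E_W(Pf)\leq(1+C\eps)\E_J(f),\qquad\|\widehat{Pf}-f\|^2\leq Ch^2\E_J(f).\label{down}
\end{gather}
\end{proposition}

\begin{proof}
Since $J,\chi,\rho$ are Lipschitz, for $x\in U_i$ and $y\in U_j$ with $i\neq j$ we have
\[
\frac{W_{ij}\,\rho(x)\rho(y)}{n^2\mu(U_i)\mu(U_j)}=\chi(x)\rho(x)^2J(\dd(x,y)/h)+O(\eps)\,1\{\dd(x,y)\leq4h\}.
\]
Thus $|E_W(u)-\N(\hat u)|\leq C\eps\N_4(\hat u)\leq C\eps\N(\hat u)$, and \eqref{up} follows from Lemma \ref{lem:nonlocal}. The same identity and Jensen's inequality give $E_W(Pf)\leq\N(f)+C\eps\N_4(f)$. Moreover, $(Pf)_i$ is the best constant approximation of $f$ in $L^2(U_i,\mu)$. Comparing it with the average of $f$ over $\B(x_i,h)$ gives $\|\widehat{Pf}-f\|^2\leq Ch^2\N_2(f)$. Lemma \ref{lem:nonlocal}(i) now yields \eqref{down}.
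\end{proof}

We pass from energies to spectra by the usual variational argument \cite{GS}, in the following form. Its proof is in Section \ref{sec:criterion}.

\begin{lemma}\label{lem:criterion}
Let $E_n$ be the energy of a graph Laplacian $\Lap_n$, and let $\Q$ be a form. Consider two conditions.
\begin{enumerate}
\item[(L)] Almost surely, whenever $\|u^n\|_n+E_n(u^n)$ is bounded along a subsequence, there is a further subsequence along which $\hat u^n\to f$ in $L^2$, with $f$ in the domain of $\Q$ and $\Q(f)\leq\liminf E_n(u^n)$.
\item[(U)] On an $H^1$-dense subspace of the domain of $\Q$, there are random linear maps $\mathcal R$ into $\R^n$ such that $\|\mathcal Rf\|_n=\|f\|_\mu+\oP(1)$ and $E_n(\mathcal Rf)\leq\Q(f)+\oP(1)$ for each $f$.
\end{enumerate}
Condition (L) implies $\liminf_n\lambda_j(\Lap_n)\geq\lambda_j(\Q)$ almost surely. Together, (L) and (U) imply spectral convergence.
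\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:snn}]
Lemma \ref{lem:overlap} with $\Psi=1$ gives \eqref{snnweights}. So Proposition \ref{prop:kernel} applies with $W_{ij}=\frac12\phi(N_{ij}/k)$, $J=\phi\circ K$ and $\chi=\frac12$. For these choices, $E_W=E^{snn}$ and $\E_J=\E_a^{snn}$. Condition (L) follows from \eqref{up}, Rellich's theorem and weak lower semicontinuity. Condition (U) follows from \eqref{down} with $\mathcal R=P$.

For the rate, put $\eps_j:=\eps+h\sqrt{\lambda_j}$. On the span of the first $j$ eigenfunctions, \eqref{down} gives $\|Pf\|_n\geq(1-C\eps_j)\|f\|_\mu$ and $E^{snn}(Pf)\leq(1+C\eps)\lambda_j\|f\|_\mu^2$. Thus $P$ is injective there, and the min-max principle gives
\[
\lambda_j(\Lap^{snn})\leq(1+C\eps_j)\lambda_j\leq2\lambda_j.
\]
On the span of the first $j$ eigenvectors, \eqref{up} now gives $\|\Lambda\hat u\|_\mu\geq(1-C\eps_j)\|u\|_n$. In the same way, $\lambda_j\leq(1+C\eps_j)\lambda_j(\Lap^{snn})$. This proves \eqref{snnrate}.
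\end{proof}

We turn to the $k$-NN graph. The central step is the following lower bound.

\begin{proposition}\label{prop:lower}
There are constants $c_\tau>0$, with $c_\tau\to1$ as $\tau\to1$, for which the following holds w.h.p. For every $u\in\R^n$, with $E:=E^{knn}(u)$, there is $f\in H^1$ such that $\|f-\hat u\|\leq C_\tau h\sqrt E$ and
\begin{equation}\label{lower}
E\geq(c_\tau-C_\tau\eps)\Big[\E_a^{knn}(f)+h^{2\beta-2}\big(\|f-f\circ T\|-C_\tau h\sqrt E\big)_+^2\Big].
\end{equation}
\end{proposition}

\begin{proof}
{\it Step 1: splitting the energy.} Let $H_i:=NN(i)\cap H$ and $k_i:=card(H_i)$. By Lemma \ref{lem:overlap} with $i=j$,
\[
k_i=k(\varkappa_\tau+O(\eps)),\qquad\varkappa_\tau:=\frac1{\alpha_\beta}\int_{[0,\tau]}|B_t|\,\gamma(dt).
\]
Here $\varkappa_\tau>0$, and $\varkappa_\tau\to1$ as $\tau\to1$. Let $\bar u_i$ be the mean of $u$ over $H_i$. Discarding the edges that do not end at a hub, and expanding each remaining sum about its mean, we get $E\geq E_1+E_2$, where
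\[
E_1:=\frac1{nkh^2}\sum_ik_i(u_i-\bar u_i)^2,\qquad E_2:=\frac1{nkh^2}\sum_{l\in H}\sum_{i\in R_l}(\bar u_i-u_l)^2.
\]
In particular, $\|u-\bar u\|_n^2\leq Ch^2E$.

\smallskip
{\it Step 2: $E_2$ dominates a shared neighbor energy.} Minimizing each inner sum of $E_2$ over the value $u_l$, with $\bar u$ held fixed, gives
\[
E_2\geq\frac1{nkh^2}\sum_{l\in H}\frac1{2r_l}\sum_{i,j\in R_l}(\bar u_i-\bar u_j)^2=E_W(\bar u),\qquad W_{ij}:=\frac{nh^m}{2k}\sum_{l\in H_i\cap H_j}\frac1{r_l}.
\]
(Weights of this type are known as the resource allocation index \cite{ZLZ}.) By Lemmas \ref{lem:cells}(iii) and \ref{lem:overlap}, Proposition \ref{prop:kernel} applies with $\chi=1/\rho$ and $J=K_\omega$, where $\omega(t):=1/(2|B_t|)$ for $t\leq\tau$ and $\omega(t):=0$ otherwise. Since $\int|B_t\cap(B_t+v)|\,v_1^2\,dv=2|B_t|\int_{B_t}v_1^2\,dv$,
\[
\sigma_J=\frac1{\alpha_\beta}\int_{[0,\tau]}\int_{B_t}v_1^2\,dv\,\gamma(dt)\ \xrightarrow{\ \tau\to1\ }\ \frac1{\alpha_\beta}\int_{|v|\leq1}v_1^2(1-|v|^2)^\beta\,dv=\frac1{m+2+2\beta}.
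\]
Put $F:=\sum_i\bar u_i1_{U_i}$ and $f:=\Lambda F$. By \eqref{up},
\begin{equation}\label{step2}
E_2\geq(1-C\eps)(m+2+2\beta)\sigma_J\,\E_a^{knn}(f),\qquad\|f-F\|^2\leq Ch^2E,\qquad\N_6(F)\leq CE.
\end{equation}
With Step 1, this gives $\|f-\hat u\|\leq Ch\sqrt E$.

\smallskip
{\it Step 3: the value at a hub $l$ is close to $F$ near $w_l$.} We claim that
\begin{equation}\label{step3}
\Xi:=\frac1k\sum_{l\in H}\int_{\B(w_l,3h)}(F-u_l)^2\,d\V\leq Ch^2E.
\end{equation}
The set $S_l:=\bigcup_{i\in R_l}U_i$ lies in $\B(w_l,3h)$, and its volume is comparable to $r_l/n\asymp h^m$. Consider the inequality
\begin{equation}\label{tri}
(F(y)-u_l)^2\leq2(F(y)-F(y'))^2+2(F(y')-u_l)^2.
\end{equation}
Integrate it over $y\in\B(w_l,3h)$, average over $y'\in S_l$, and sum over $l\in H$. Each $y$ belongs to at most $Ck$ of these balls, so
\[
\Xi\leq Ch^2\N_6(F)+\frac C{nk}\sum_{l\in H}\sum_{i\in R_l}(\bar u_i-u_l)^2=Ch^2\big(\N_6(F)+E_2\big).
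\]
This proves \eqref{step3}.

\smallskip
{\it Step 4: $E_1$ compares $F$ with $F\circ T$.} Define the step functions
\[
F^{in}:=\sum_{l\in H}u_l1_{Y_l},\qquad F^{out}:=\sum_{i\in H}\bar u_i1_{Y_i}.
\]
Integrate \eqref{tri} over $y\in Y_l$, average over $y'\in\B(w_l,h)$, and sum over $l\in H$. Since $\V(Y_l)\asymp h^m/k$, we obtain
\[
\|F-F^{in}\|^2\leq Ch^2\N_2(F)+C\Xi\leq Ch^2E.
\]
Next let $i\in H$ and $y\in Y_i$. As $Tw_i=x_i$, we have $\dd(Ty,x_i)\leq C\eps h$. Hence $\dd(Ty,w_l)<3h$ for all $l\in H_i$, and Jensen's inequality gives
\[
(F(Ty)-\bar u_i)^2\leq\frac Ck\sum_{l\in H}1\{\dd(Ty,w_l)<3h\}\,(F(Ty)-u_l)^2.
\]
The right side does not involve $i$. Integrating over $y\in\M$ and substituting $x=Ty$, we get
\[
\|F\circ T-F^{out}\|^2\leq C\Xi\leq Ch^2E.
\]
These two estimates and \eqref{step2} yield
\[
\|F^{in}-F^{out}\|\geq\|f-f\circ T\|-Ch\sqrt E.
\]
On the other hand, by Lemma \ref{lem:cells}(ii),
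\[
\|F^{in}-F^{out}\|^2=\sum_{i\in H}\V(Y_i)(u_i-\bar u_i)^2\leq\frac{1+C\eps}{\tau^\beta\varkappa_\tau}\,h^{2-2\beta}E_1.
\]
Adding the resulting bound for $E_1$ to the bound \eqref{step2} for $E_2$ proves \eqref{lower}, with
\[
c_\tau:=\min\{\tau^\beta\varkappa_\tau,\ (m+2+2\beta)\sigma_J\}.\qedhere
\]
\end{proof}

Taking $\tau=1/2$, we see that for $\beta\leq1$, w.h.p.,
\begin{equation}\label{invariance}
\|\hat u-\hat u\circ T\|\leq Ch^{1-\beta}\sqrt{E^{knn}(u)}\qquad\text{for all }u\in\R^n.
\end{equation}
For the matching upper bound, we first let each sample take a separate value in each of its two roles. Define
\[
\mathsf B(f):=\frac1{nkh^2}\sum_i\sum_{l\in NN(i)}\big(f(x_i)-f(w_l)\big)^2.
\]

\begin{lemma}\label{lem:upper}
For every $f\in H^1(\M)$, $\mathsf B(f)=\E_a^{knn}(f)+\oP(1)$.
\end{lemma}

\begin{proof}
Let $f$ be smooth. Apply Lemma \ref{lem:overlap} with $i=j$ to
\[
\Psi(x,w,t)=h^{-2}(f(x)-f(w))^2\,1\{\dd(x,w)\leq2h\}.
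\]
For $w=\exp_x(hv)$ and $|v|\leq1$, this equals $df_x(v)^2+O(h)$. Therefore, w.h.p.,
\[
\mathsf B(f)=\frac1n\sum_i\frac{|\nabla f(x_i)|^2}{m+2+2\beta}+O(\eps),
\]
and the law of large numbers applies.

For general $f$, Lemma \ref{lem:lists} gives, w.h.p.,
\[
\mathsf B(f)\leq\mathsf B^+(f):=\frac1{nkh^2}\sum_{i\neq l}1\{\Phi_{il}\leq2\}\big(f(x_i)-f(w_l)\big)^2.
\]
By \eqref{law} and Lemma \ref{lem:nonlocal}(i), $\mathbb{E}\,\mathsf B^+(f)\leq C\N_2(f)\leq C\|\nabla f\|^2$. Since $\sqrt{\mathsf B}$ is a seminorm, the lemma follows by smooth approximation and Markov's inequality.
\end{proof}

W.h.p., every member of every list lies in $H^+:=\{l:t_l\leq1+C_0\eps\}$. Define
\[
(\mathcal Rf)_i:=\begin{cases}f(w_i),&i\in H^+,\\ f(x_i),&i\notin H^+,\end{cases}\qquad
Z(f):=\frac1{nh^{2\beta}}\sum_{i\in H^+}\big(f(w_i)-f(Tw_i)\big)^2.
\]
By Minkowski's inequality and the definition of $\mathcal R$,
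\begin{equation}\label{recovery}
\sqrt{E^{knn}(\mathcal Rf)}\leq\sqrt{\mathsf B(f)}+h^{\beta-1}\sqrt{Z(f)},\qquad\|\mathcal Rf-f|_X\|_n^2=h^{2\beta}Z(f).
\end{equation}
Since $nh^{2\beta}\to\infty$, \eqref{law} and Chebyshev's inequality give, for smooth $f$,
\begin{equation}\label{Z}
Z(f)=\|f-f\circ T\|^2+\oP(1),\qquad card(H^+)=O_{\mathbb P}(nh^{2\beta}).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:knn}]
We first verify (L). Almost surely, for each rational $\tau$, Proposition \ref{prop:lower} holds for all large $n$. Let $u^n$ have bounded norm and energy. The case $\tau=1/2$ and Rellich's theorem give a subsequence along which $\hat u^n\to f\in H^1$ in $L^2$. For each rational $\tau$, the functions supplied by the proposition then converge to $f$ in $L^2$ and weakly in $H^1$. Let $n\to\infty$ and then $\tau\to1$ in \eqref{lower}. This gives $\liminf E^{knn}(u^n)\geq\E_a^{knn}(f)$ in all cases, with the additional term $\|f-f\circ T\|^2$ on the right if $\beta=1$. If $\beta<1$, then \eqref{invariance} gives $f\in H^1_T$.

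Next we verify (U). If $\beta>1$, it holds for smooth $f$ by Lemma \ref{lem:upper}, \eqref{recovery} and \eqref{Z}. Let $\beta=1$ and let $f$ be smooth. The norms converge as before. The owners $i\notin H^+$ contribute at most $\mathsf B(f)$ to $E^{knn}(\mathcal Rf)$. For $i\in H^+$ and $l\in NN(i)$,
\[
(f(w_i)-f(w_l))^2=(f(w_i)-f(Tw_i))^2+O(h).
\]
Thus $E^{knn}(\mathcal Rf)\leq\mathsf B(f)+Z(f)+O_{\mathbb P}(h)$, which is the required bound. If $\beta<1$ and $f\in H^1_T$, then $f(w_l)=f(x_l)$ almost surely. Hence $\mathcal Rf=f|_X$ and $E^{knn}(f|_X)=\mathsf B(f)$, so (U) holds again. Lemma \ref{lem:criterion} proves (i)--(iii).

It remains to prove \eqref{blind}. Comparing $z=Tx$ with $z=x$ in \eqref{def:T} gives
\begin{equation}\label{descent}
a(Tx)\leq a(x)-|x-Tx|^2.
\end{equation}
Fixed points of $T$ are critical points of $a$, so $T$ is not the identity. By \eqref{descent}, some small ball $O$ satisfies $\sup_{T(O)}a<\inf_Oa$, and then the sets $T^q(O)$, $q\in\mathbb Z$, are disjoint. Taking the full orbits of $j$ disjoint open subsets of $O$, we obtain $j$ orthonormal $T$-invariant functions in $L^2(\mu)$.

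Given $\eta>0$, approximate them in $L^2$ by smooth functions. This gives a $j$-dimensional space of smooth $\varphi$ with $\|\varphi-\varphi\circ T\|\leq\eta\|\varphi\|_\mu$. Convergence of quadratic forms on this space is uniform on its unit sphere. There, Lemma \ref{lem:upper}, \eqref{recovery} and \eqref{Z} give
\[
h^{2-2\beta}E^{knn}(\mathcal R\varphi)\leq\eta^2+\oP(1),\qquad\|\mathcal R\varphi\|_n\geq1-\eta-\oP(1).
\]
As $\eta$ is arbitrary, $h^{2-2\beta}\lambda_j(\Lap^{knn})=\oP(1)$. Now let $u$ be the orthogonal projection of $f|_X$ onto $\mathsf U_j$. By \eqref{invariance}, $\|\hat u-\hat u\circ T\|=\oP(1)$. Using \eqref{sampling}, we conclude that
\[
\|f-f\circ T\|\leq C\|f-\hat u\|+\oP(1)\leq C\|f|_X-u\|_n+\oP(1),
\]
with $C$ independent of $j$ and $f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
We have $\E_a^{snn}=(1+O(\theta_n))\E_0^{snn}$, and likewise for $\E_a^{knn}$. So the proof of Theorem \ref{thm:snn} gives (i). The proof of Theorem \ref{thm:knn} gives (L) for $\Lap^{knn}$ and the form $\E_0^{knn}$ on $H^1(\M)$. For smooth $f$, we have $Z(f)=O_{\mathbb P}(\theta_n^2)$. If $\theta_n\ll h^{1-\beta}$, then \eqref{recovery} and Lemma \ref{lem:upper} give (U), which proves (ii).

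Let $\theta_n\gg h^{1-\beta}$, and let $\hat u^n\to f$ with bounded energy. By \eqref{invariance}, $(\hat u^n\circ T-\hat u^n)/\theta_n\to0$ in $L^2$. Integrate against a smooth $\varphi$, change variables, and use Lemma \ref{lem:adm}(i):
\[
0=\lim_n\int\hat u^n\,\frac{(\varphi\circ T^{-1})\,|\det dT^{-1}|-\varphi}{\theta_n}\,dVol_{g_0}=\frac12\int f\,div_{g_0}(\varphi\nabla_{g_0}b)\,dVol_{g_0}.
\]
Thus $f\in H^1_b$, and (L) holds for the restriction of $\E_0^{knn}$ to $H^1_b$. Lemma \ref{lem:criterion} gives the lower bound in (iii).

Suppose the restricted and the full form had the same eigenvalues. By induction and the Rayleigh--Ritz principle, an orthonormal eigenbasis of the restricted form would consist of eigenfunctions of the full form, and would exhaust each of its eigenspaces. This would force $H^1_b=H^1(\M)$, which is false because $b\notin H^1_b$.
\end{proof}

\section{Conclusion}

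The agreement of the SNN and $k$-NN limits on clean data does not persist under unequal high-dimensional noise. Such noise displaces the neighbor lists coherently. The SNN graph cancels the displacement at the cost of a smooth change of geometry. The $k$-NN graph turns it into a constraint, which collapses the spectral embedding when $\beta<1$.

Two hypotheses limit these results. The first is admissibility. On the sphere with $\theta>1$, the map $T$ sends distant points to the same place, so the cancellation argument no longer applies. For profiles with strongly negative second derivatives, $T$ has jumps. The second hypothesis is $\delta\ll h^2$, without which the fluctuations of the noise take part in choosing the neighbors. We leave the limits in these regimes open, as well as the critical window $\theta_n\asymp h^{1-\beta}$.

\section{Appendix}\label{appx}

\subsection{Proof of Lemma \ref{lem:adm}}

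(i) There is $r>0$ such that, for every $x$, the $g_0$-ball of radius $r$ about $x$ is geodesically convex, and $|x-\cdot|^2$ has Hessian at least $g_0$ on it. Outside this ball, $|x-\cdot|^2\geq c$. If $\|a\|_{C^2}$ is small, all minimizers of $\cost(x,\cdot)$ therefore lie in the ball, where $\cost(x,\cdot)$ is strongly convex. By the implicit function theorem, $T$ is smooth and $C^1$-close to the identity, so it is a diffeomorphism. For $a=\theta b$, the same theorem gives smoothness in $\theta$. Differentiating $\partial_z\cost(x,Tx)=0$ at $\theta=0$ gives $2\partial_\theta T+\nabla_{g_0}b=0$.

(ii) Here $\cost(x,z)=2-2\langle x+\theta e,z\rangle$. Its unique minimizer is the stated one, with Hessian $2|x+\theta e|g_0$. The origin lies inside the sphere $S^m+\theta e$, so radial projection from that sphere onto $S^m$ is a diffeomorphism. \qed

\subsection{Proof of Lemma \ref{lem:nonlocal}}\label{sec:nonlocal}

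(i) By density, we may take $f$ smooth. Write $y=\exp_xv$, and let $(x_t,v_t)$ be the geodesic flow started at $(x,v)$. Then $(f(y)-f(x))^2\leq\int_0^1df_{x_t}(v_t)^2\,dt$. The flow preserves $|v|$ and the Liouville measure $dv\,d\V(x)$, and it changes $\chi\rho^2$ by a factor $1+O(h)$. The first bound now follows from
\[
\int J(|v|/h)\,df_x(v)^2\,dv=\sigma_Jh^{m+2}|\nabla f(x)|^2.
\]
The same argument with the kernel $1_{[0,L]}$ gives the second.

(ii) Let $\psi(r):=\sigma_J^{-1}\int_r^\infty J(t)\,t\,dt$. Then $\int_{\R^m}\psi(|v|)\,dv=1$, and $\psi\leq CJ$ because $J$ is nonincreasing. Define
\[
\Lambda F(x):=\frac{1}{h^m\Omega(x)}\int\psi(\dd(x,y)/h)F(y)\,d\V(y),
\]
where $\Omega$ is chosen so that $\Lambda1=1$. We have
\[
\nabla_x\psi(\dd(x,y)/h)=\sigma_J^{-1}h^{-2}J(\dd(x,y)/h)\exp_x^{-1}y.
\]
In normal coordinates, $\Omega=1+O(h^2)$ and, by oddness, $|\nabla\Omega|=O(h)$. Jensen's inequality gives $\|\Lambda F-F\|^2\leq Ch^2\N(F)$. Next,
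\[
\Omega(x)\nabla\Lambda F(x)=\frac1{\sigma_Jh^{m+2}}\int J(\dd(x,y)/h)\,(F(y)-F(x))\exp_x^{-1}y\,d\V(y)+(F-\Lambda F)(x)\nabla\Omega(x).
\]
Pair the first term with a unit vector and apply the Cauchy--Schwarz inequality. Its squared length is at most
\[
\frac{1+Ch^2}{\sigma_Jh^{m+2}}\int J(\dd(x,y)/h)(F(y)-F(x))^2\,d\V(y).
\]
The second term has $L^2$ norm at most $Ch^2\sqrt{\N(F)}$. Integrating against $\sigma_J\chi\rho^2\,d\V$ proves (ii).

(iii) By (i) and (ii),
\[
\N_L(F)\leq2\N_L(\Lambda F)+2\N_L(F-\Lambda F)\leq C_L\big(\|\nabla\Lambda F\|^2+h^{-2}\|F-\Lambda F\|^2\big)\leq C_L\N(F).
\]
This completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:noise}}\label{sec:noise}

Condition on all the pairs $(x_i,s_i)$. Write $y_i-y_l=x_i-x_l+S\zeta$, where $\zeta=(\zeta_i,\zeta_l)$ and $SS^\top=\Sigma_i+\Sigma_l$. The matrix $Q:=S^\top S$ satisfies $\|Q\|_{op}\leq2\Theta/d$ and $\|Q\|_{HS}^2\leq4\Theta^2/d$. For a vector with independent, standardized, sub-Gaussian coordinates, the Hanson--Wright inequality \cite{RV} states that
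\[
\mathbb{P}\big(|\zeta^\top Q\zeta-\operatorname{tr}Q|>t\big)\leq2\exp\big(-c\min\{t^2/\|Q\|_{HS}^2,\ t/\|Q\|_{op}\}\big).
\]
For $t=C(\delta+\delta^2)=O(\delta)$, the right side is at most $n^{-10}$. The cross term $\langle x_i-x_l,S\zeta\rangle$ is sub-Gaussian with variance proxy $C\Theta/d$. Hence it too is $O(\delta)$ outside an event of probability $n^{-10}$. A union bound over $i,l$ finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:criterion}}\label{sec:criterion}

Fix an outcome for which (L) holds. Suppose that $\lambda_j(\Lap_n)$ is bounded along a subsequence, and let $u_1^n,\dots,u_j^n$ be the first $j$ orthonormal eigenvectors. Passing to a further subsequence, we may assume that $\lambda_i(\Lap_n)\to\lambda_i'$ and $\hat u_i^n\to f_i$ for $i\leq j$. The $f_i$ are orthonormal in $L^2(\mu)$. Applying (L) to linear combinations gives
\begin{equation}\label{combos}
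\Q\Big(\sum_ic_if_i\Big)\leq\sum_ic_i^2\lambda_i'.
\end{equation}
By the min-max principle, $\lambda_i(\Q)\leq\lambda_i'$. This proves the first claim.

Now assume (U) as well. On a $j$-dimensional subspace of the dense subspace, the nonnegative quadratic forms $E_n(\mathcal R\,\cdot)$ and $\|\mathcal R\,\cdot\|_n^2$ have coefficients bounded in probability. A finite net then shows that (U) holds uniformly on its unit sphere. Hence $\lambda_j(\Lap_n)\leq\lambda_j(\Q)+\oP(1)$, and the eigenvalues converge.

Let $\lambda_j(\Q)<\infty$. Every subsequence has a further one along which, almost surely, the first $j$ eigenvalues converge and \eqref{sampling} holds for a basis of the eigenspace of $\lambda_j(\Q)$. For any limits $f_i$ as above, \eqref{combos} gives $\Q(f_i)\leq\lambda_i(\Q)$. By induction on $i$ and the Rayleigh--Ritz principle, $f_i$ is an eigenfunction for $\lambda_i(\Q)$. Thus $\|u_j^n-f_j|_X\|_n\to0$ along the subsequence defining $f_j$. As all subsequences were arbitrary, the eigenvectors converge. \qed

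\subsection{Proof of Corollary \ref{cor:collapse}}

(i) By \eqref{descent}, $\sum_{q\geq0}|T^qx-T^{q+1}x|^2<\infty$. So every limit point of a forward orbit is a fixed point, and hence a critical point of $a$. There are finitely many of these, so a continuous invariant function takes finitely many values. It is constant because $\M$ is connected. Since the steps tend to zero, we also see that every forward orbit converges.

(ii) At a fixed point, $dT=(I+\frac12\nabla_{g_0}^2a)^{-1}$. This matrix is symmetric and positive definite, and $1$ is not an eigenvalue because $a$ is Morse. By the stable manifold theorem, the points attracted to a fixed point that is not a sink form a null set. Hence the basins of the sinks cover almost all of $\M$.

Hartman's theorem \cite{Hartman} states that a $C^2$ local diffeomorphism is $C^1$-conjugate to its derivative near a fixed point at which all eigenvalues have modulus less than $1$. Near a sink, we may therefore use $C^1$ coordinates in which $T(z_1,z_2)=(\eta_1z_1,\eta_2z_2)$, with $0<\eta_1\leq\eta_2<1$. For $f\in H^1_T$ and a small square $O$ centered at the origin, the identity $f=f\circ T^q$ gives
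\[
\int_O|\partial_1f|^2\,dz=\Big(\frac{\eta_1}{\eta_2}\Big)^q\int_{T^q(O)}|\partial_1f|^2\,dz\to0\qquad(q\to\infty).
\]
So on $O$, $f$ is an $H^1$ function of $z_2$ alone, and it has a continuous representative. Invariance makes it constant on $O$, and hence on the whole basin. Thus $f$ takes finitely many values almost everywhere. Such an $H^1$ function has zero gradient, so it is constant.

(iii) The map $T$ preserves each meridian and moves its interior points strictly toward $e$. The orbit space is therefore $S^{m-1}\times S^1$. A fundamental domain is the band $O$ between the equator and its image. Near $\pm e$, the singular values of $dT_x$ are $(1\pm\theta)^{-1}(1+O(|x\mp e|))$. Forward and backward orbits starting in $O$ approach the poles geometrically. Hence, uniformly on $O$, all singular values of $dT^q$ are comparable to $\eta_q$, where $\eta_q:=(1+\theta)^{-q}$ for $q\geq0$ and $\eta_q:=(1-\theta)^{|q|}$ for $q<0$. For invariant $f$, it follows that
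\[
\int_{T^q(O)}|\nabla f|^2\,d\V\asymp\eta_q^{m-2}\int_O|\nabla f|^2\,d\V,\qquad\int_{T^q(O)}f^2\,d\V\asymp\eta_q^m\int_Of^2\,d\V.
\]
Both series in $q$ converge because $m\geq3$. Since the two poles are removable for $H^1$ functions, the claim follows. \qed

\subsection{Proof of Corollary \ref{cor:cluster}}

By Theorem \ref{thm:weak}(i), $\Lap^{snn}$ converges spectrally to a multiple of $\Q(f):=\int|\nabla f|_{g_0}^2\,p^{1-2/m}\,dVol_{g_0}$. Both $\Q$ and $\|\cdot\|_\mu^2$ split orthogonally between the functions of $\langle x,e\rangle$ and the functions with mean zero on every latitude sphere. On the latter, the Poincar\'e inequality on $S^{m-1}$ gives $\Q(f)\geq(m-1)p_*^{-2/m}\|f\|_\mu^2$. The odd test function $\max\{-1,\min\{1,2\langle x,e\rangle\}\}$ gives $\lambda_2(\Q)\leq C\eta^{1-2/m}$.

For small $\eta$, every second eigenfunction therefore depends only on $\langle x,e\rangle$. It solves a Sturm--Liouville equation and is regular at the poles, so it is unique up to a factor. Consequently it is even or odd. An even one would have at least three nodal domains, contrary to Courant's theorem. So it is odd, and its two nodal domains are the hemispheres.

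For $\Lap^{knn}$, the space $H^1_b$ consists of the functions that depend only on the longitude $\xi\in S^{m-1}$ and belong to $H^1(S^{m-1})$. Here we use that $\int_0^\pi\sin^{m-3}\vartheta\,d\vartheta<\infty$. The proof of Theorem \ref{thm:weak}(iii) gives (L) for the restriction of $\E_0^{knn}$ to this space. Its members are invariant under $T$ for every $\theta_n$, so Lemma \ref{lem:upper} gives (U) with $\mathcal Rf=f|_X$. Hence $\Lap^{knn}$ converges spectrally to a multiple of the round Laplacian on $S^{m-1}$. Its second eigenfunctions are the linear functions of $\xi$. Under $\mu$, their signs are independent of the hemisphere.

In both cases, the second eigenspace is finite-dimensional and its nonzero members vanish only on null sets. The law of large numbers holds uniformly over their superlevel sets, which form a Vapnik--Chervonenkis class. Convergence of the eigenvector therefore implies that its sign agrees with that of a unit eigenfunction on all but $\oP(n)$ samples. The two error rates thus tend to $0$ and $1/2$. \qed

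\end{document}
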